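# Negatively Correlated Bandits without Bellman Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Klein and Rady's (2008) characterization of Markov perfect equilibria in the two-player exponential bandit game where exactly one risky arm is good. As in their paper, Markov strategies are pure, switch finitely often, and are continuous in the direction of optimism. Two payoff identities reduce a player's problem against any such strategy to the choice of one stopping date. It follows that every best response is a cutoff strategy, and that the equilibrium cutoffs are the closest pairs of points of two intervals. Low, intermediate and high stakes correspond to the relative positions of these intervals. We also recover the equilibrium payoffs, efficiency for low stakes, and complete learning for all other stakes.

# 1 Introduction

The two-armed bandit has served economists as a model of costly learning since Rothschild (1974). Bolton and Harris (1999) and Keller, Rady and Cripps (2005) made it into a game among players whose risky arms are of the same type. Klein and Rady (2008) study the opposite case, in which two players know that exactly one of their risky arms is good.

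Their main result describes all Markov perfect equilibria of this game, within a class of pure, one-sidedly continuous strategies with finitely many switches. All of them are in cutoff strategies. Low stakes give a unique equilibrium, which is efficient. High stakes give a unique equilibrium, which is myopic. Intermediate stakes give an interval of equilibria. Unless stakes are low, the players learn the truth with probability one.

Their proof starts from Bellman equations and solves the associated differential equations. It then bounds equilibrium payoffs from below, uses smooth pasting and one-sided derivatives to locate each possible transition between action profiles, and establishes existence and uniqueness separately in each of the three regimes.

We prove the same result with one argument for all stakes. Let $p^*$ be the single-agent cutoff and $p^m$ the myopic one. We show that a Markov strategy is a best response if and only if it compares the player's belief with $p^m$ in the interior of the opponent's risky region, and with $p^*$ elsewhere. The reason is that, from any initial belief, the player only chooses when to stop accumulating an integrand that changes sign at most once. In particular, player 1 answers a cutoff with the nearest point of $[p^*,p^m]$, and player 2 with the nearest point of $[1-p^m,1-p^*]$. The equilibria can then be read off from these two intervals. The proof needs no dynamic programming, no regularity of value functions, and no list of transitions. It does not take the single-agent solution as given either.

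Several ingredients have precedents. Klein and Rady (2008, Lemma 6.1) found that a player can switch only at $p^*$ against a safe opponent and only at $p^m$ against a risky one, and explained this by the freezing of beliefs. The benchmark payoffs $w_1,w_2$ below also appear in their proofs. What we add are the identities that turn their observation into a necessary and sufficient condition. Integrating payoffs by parts along the no-breakthrough path is a familiar device; see Bonatti and Hörner (2011). Our treatment of the planner is a most-rapid-approach argument in the spirit of Spence and Starrett (1975). The published article, Klein and Rady (2011), sets up admissible strategies differently and also covers imperfect correlation and three players. We prove the 2008 statement, namely Propositions 5.2 and 6.3–6.5 of that paper, together with the planner's solution.

Section 2 presents the model and the payoff identities. Section 3 treats the planner, and Section 4 determines best responses. Section 5 deduces complete learning, and Section 6 the set of equilibria. Section 7 offers concluding remarks. Proofs not given in the text are in the appendix.

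# 2 The Model

Time is continuous, and two players discount at rate $r>0$. At each instant, each uses either a safe arm (action 0), which pays the flow $s$, or a risky arm (action 1). A bad risky arm pays nothing. A good one pays lump sums at rate $\lambda>0$, with expected flow $g>s>0$. Exactly one risky arm is good, and actions and payoffs are public. Player $n$'s payoff $u_n$ is the expected integral of his flow payoff against $re^{-rt}\,dt$.

Let $p\in\,]0,1[$ be the initial probability that player 1 has the good arm. The first lump sum, or *breakthrough*, reveals the state, after which each player takes his dominant action. Play is therefore described by an *action path*: a measurable function $t\mapsto(k_{1,t},k_{2,t})\in\{0,1\}^2$ giving the actions in the absence of a breakthrough. Define

$$x_t=p\,e^{-\lambda\int_0^tk_{1,\tau}d\tau},\qquad y_t=(1-p)\,e^{-\lambda\int_0^tk_{2,\tau}d\tau},\qquad D_t=e^{-rt}(x_t+y_t).$$

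Thus $D_t$ is the discounted probability of no breakthrough by time $t$. The belief in that event is $p_t=x_t/(x_t+y_t)$, and

$$\dot p_t=-(k_{1,t}-k_{2,t})\lambda p_t(1-p_t)\quad\text{a.e.}\tag{1}$$

A *Markov strategy* is a function $k_n:[0,1]\to\{0,1\}$ with finitely many jumps. For player 1 it is right-continuous, with $k_1(0)=0$ and $k_1(1)=1$. For player 2 it is left-continuous, with $k_2(0)=1$ and $k_2(1)=0$. This is the strategy space of Klein and Rady (2008). The strategies have *cutoffs* $c_1$ and $c_2$ if $k_1^{-1}(1)=[c_1,1]$ and $k_2^{-1}(1)=[0,c_2]$. The reflection $p\mapsto1-p$ exchanges the players' roles.

Starting from $p$, a pair of Markov strategies induces the following action path.

(a) If $k_1(p)=k_2(p)$, this profile is kept and the belief rests.

(b) If the profile at $p$ is $(1,0)$, it is kept until the belief has fallen to $z=\inf\{z'\le p:(k_1,k_2)=(1,0)\text{ on }[z',p]\}$. From then on, both players take the action $k_2(z)$.

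(c) If the profile at $p$ is $(0,1)$, it is kept until the belief has risen to $z=\sup\{z'\ge p:(k_1,k_2)=(0,1)\text{ on }[p,z']\}$. From then on, both players take the action $k_1(z)$.

These rules make one convention explicit. In (b), right-continuity gives $k_1(z)=1$, so if $k_2(z)=1$ the rule simply follows the strategies. If $k_2(z)=0$, the strategies prescribe $(1,0)$ at $z$ and $(0,0)$ just below $z$. Read literally, (1) then has no solution starting at $z$, and the rule lets experimentation end there. This situation arises in Klein and Rady's own low-stakes equilibrium, and they compute beliefs and payoffs in just this way. Rule (c) is the mirror image of (b).

A Markov strategy is a *best response* if it maximizes the player's payoff among Markov strategies at every initial belief. A *Markov perfect equilibrium* is a pair of mutual best responses.

Write $\mu=\frac{\lambda}{r+\lambda}$ and

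$$w_1(p)=pg+\mu(1-p)s,\qquad w_2(p)=w_1(1-p),\qquad p^*=\frac{rs}{(r+\lambda)g-\lambda s}<p^m=\frac sg .$$

Then

$$w_1(p)-s=(g-\mu s)(p-p^*),\qquad s-pg=g\,(p^m-p).\tag{2}$$

Stakes are *low* if $\frac gs<\frac{2r+\lambda}{r+\lambda}$, *high* if $\frac gs\ge2$, and *intermediate* otherwise. These conditions are equivalent to $p^*>\frac12$, to $p^m\le\frac12$, and to $p^*\le\frac12<p^m$, respectively.

The analysis rests on two ways of writing the same payoff.

**Lemma 2.1 (Payoff identities)** *Along any action path,*

$$u_1=s+(r+\lambda)\int_0^\infty D_t\,k_{1,t}\,[w_1(p_t)-s]\,dt,\tag{3}$$

$$u_1=w_1(p)+r\int_0^\infty D_t\,\big[(1-k_{1,t})(s-p_tg)-(1-k_{2,t})\,\mu(1-p_t)s\big]\,dt.\tag{4}$$

The first integrand vanishes when both players play safe, and the second when both play risky. So resting at a belief $z$ yields the payoffs $(v_1,v_2)=(s,s)$ under the profile $(0,0)$, and $(v_1,v_2)=(w_1(z),w_2(z))$ under $(1,1)$. To express all other payoffs, put

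$$\delta(p,z)=\Big(\frac{1-p}{1-z}\Big)^{\frac{r+\lambda}{\lambda}}\Big(\frac pz\Big)^{-\frac r\lambda}\ \text{ for }p\ge z,\qquad \delta(p,z)=\delta(1-p,1-z)\ \text{ for }p\le z.$$

**Lemma 2.2** *Suppose one player experiments alone until the belief reaches $z$, where it rests with payoffs $(v_1,v_2)$. Then*

$$\begin{aligned}u_1&=pg+(v_1-zg)\,\delta(p,z),&u_2&=s+(v_2-s)\,\delta(p,z)&&\text{if }p\ge z,\\ u_1&=s+(v_1-s)\,\delta(p,z),&u_2&=(1-p)g+[v_2-(1-z)g]\,\delta(p,z)&&\text{if }p\le z.\end{aligned}$$

# 3 The Planner's Problem

The planner maximizes $\frac12(u_1+u_2)$ over all action paths. Adding the two players' payoff identities shows that he wants to bring the belief into a central interval as quickly as possible and keep it there.

**Proposition 3.1 (Planner's solution)** *For low stakes, the cutoffs $(p^*,1-p^*)$ are optimal. For intermediate and high stakes, the cutoffs $(\bar p,1-\bar p)$ are optimal, where $\bar p=\frac{s}{g+\mu s}\le\frac12$.*

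The planner's value is the average of the payoffs in Lemma 2.2. We use this proposition only to judge efficiency. It plays no part in finding the equilibria.

# 4 The Strategic Problem

Fix a Markov strategy $k_2$. For $z\in\,]0,1[$, let

$$\theta(z)=\begin{cases}p^m&\text{if }k_2=1\text{ on a neighborhood of }z,\\ p^*&\text{otherwise,}\end{cases}$$

and consider the rule

$$k_1(z)=1\ \text{ if }z>\theta(z),\qquad k_1(z)=0\ \text{ if }z<\theta(z).\tag{5}$$

Let $I_1=[p^*,p^m]$ and $I_2=[1-p^m,1-p^*]$, and write $\pi_n(q)$ for the point of $I_n$ nearest to $q$.

**Lemma 4.1** *A Markov strategy that satisfies (5) on $]0,1[$ is a cutoff strategy. If $k_2$ has cutoff $q$, there is exactly one such strategy, and its cutoff is $\pi_1(q)$.*

**Proposition 4.2 (Best responses)** *A Markov strategy $k_1$ is a best response to $k_2$ if and only if it satisfies (5) on $]0,1[$.*

The idea is as follows. Against a safe opponent, player 1 can push the belief down until he chooses to stop. By (3), continuing pays as long as $p_t>p^*$. Against a risky opponent, he can let the belief rise until he chooses to freeze it by joining in. By (4), waiting pays as long as $p_t<p^m$.

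Lemma 4.1, Proposition 4.2 and their mirror images show that the Markov perfect equilibria are exactly the pairs of cutoff strategies with

$$c_1=\pi_1(c_2),\qquad c_2=\pi_2(c_1).\tag{6}$$

These pairs also withstand deviations that are not Markov.

**Proposition 4.3 (Arbitrary deviations)** *Player 1's payoff from the cutoffs $(\pi_1(q),q)$ is maximal among all action paths with $k_{2,t}=1$ whenever $p_t<q$ and $k_{2,t}=0$ whenever $p_t>q$.*

Taking $q=0$ shows that $p^*$ is indeed the optimal cutoff of an agent who experiments alone.

# 5 Complete Learning

Suppose (6) holds with $c_1>c_2$. Then $c_1$ is the left end of $I_1$ and $c_2$ is the right end of $I_2$, so $p^*>1-p^*$ and stakes are low. For all other stakes, therefore, $c_1\le c_2$. Absent a breakthrough, the belief then reaches $[c_1,c_2]$ in finite time. There both risky arms are used until the good one pays off. This gives the following result.

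**Proposition 5.1 (Complete learning)** *If $\frac gs\ge\frac{2r+\lambda}{r+\lambda}$, the state is revealed with probability one in every Markov perfect equilibrium.*

# 6 Markov Perfect Equilibria

It remains to solve (6). There are three possibilities.

- If $c_1>c_2$, we have just seen that $(c_1,c_2)=(p^*,1-p^*)$. This is a solution with $c_1>c_2$ exactly when $p^*>\frac12$.
- If $c_1<c_2$, then $c_1$ is the right end of $I_1$ and $c_2$ is the left end of $I_2$, so $(c_1,c_2)=(p^m,1-p^m)$. This is a solution with $c_1<c_2$ exactly when $p^m<\frac12$.
- If $c_1=c_2$, then (6) says that the common cutoff lies in $I_1\cap I_2$. This set is non-empty exactly when $p^*\le\frac12\le p^m$.

We have proved the main result.

**Proposition 6.1 (Markov perfect equilibria)** *The Markov perfect equilibria of the game in Section 2 are exactly the pairs of cutoff strategies whose cutoffs minimize $|c_1-c_2|$ over $I_1\times I_2$.*

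We now spell out the three regimes. All payoffs come from substitution in Lemma 2.2, with $z$ the cutoff at which the belief comes to rest, or $z=p$ if it does not move.

## 6.1 Low Stakes

Here $I_2$ lies strictly to the left of $I_1$. Both players play safe once the belief rests, and the cutoffs are those of Proposition 3.1.

**Proposition 6.2 (Low stakes)** *If $\frac gs<\frac{2r+\lambda}{r+\lambda}$, the only Markov perfect equilibrium has cutoffs $(p^*,1-p^*)$. It solves the planner's problem. The payoffs are the single-agent values*

$$u_1(p)=\begin{cases}s&\text{if }p\le p^*,\\ pg+(s-p^*g)\,\delta(p,p^*)&\text{if }p\ge p^*,\end{cases}\qquad u_2(p)=u_1(1-p).$$

## 6.2 High Stakes

Here $I_1$ lies to the left of $I_2$. The intervals touch, at $p^m=\frac12$, only if $g=2s$.

**Proposition 6.3 (High stakes)** *If $\frac gs\ge2$, the only Markov perfect equilibrium has the myopic cutoffs $(p^m,1-p^m)$. The payoffs are*

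$$u_1(p)=\begin{cases}s+\mu(1-p^m)s\,\delta(p,p^m)&\text{if }p\le p^m,\\ pg+\mu(1-p)s&\text{if }p^m\le p\le1-p^m,\\ pg+\mu p^ms\,\delta(p,1-p^m)&\text{if }p\ge1-p^m,\end{cases}\qquad u_2(p)=u_1(1-p).$$

## 6.3 Intermediate Stakes

Here the intervals meet, and each common point is an equilibrium cutoff.

**Proposition 6.4 (Intermediate stakes)** *If $\frac{2r+\lambda}{r+\lambda}\le\frac gs<2$, the Markov perfect equilibria are the cutoff pairs $(\hat p,\hat p)$ with*

$$\max\{p^*,1-p^m\}\le\hat p\le\min\{p^m,1-p^*\}.$$

*The payoffs are*

$$\begin{aligned}u_1(p)&=s+[w_1(\hat p)-s]\,\delta(p,\hat p),&u_2(p)&=(1-p)g+\mu\hat ps\,\delta(p,\hat p)&&\text{if }p\le\hat p,\\ u_1(p)&=pg+\mu(1-\hat p)s\,\delta(p,\hat p),&u_2(p)&=s+[w_2(\hat p)-s]\,\delta(p,\hat p)&&\text{if }p\ge\hat p.\end{aligned}$$

These equilibria form a continuum unless $\frac gs=\frac{2r+\lambda}{r+\lambda}$, where the interval shrinks to $\{\frac12\}$. The only symmetric one has $\hat p=\frac12$.

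# 7 Conclusion

Under perfect negative correlation, a player can halt the belief by matching his opponent's action. His problem is therefore one of stopping, and the two payoff identities display the gain from continuing directly. The stakes enter the equilibrium analysis only in the last step, when two intervals are compared.

The argument depends on the belief standing still when both players experiment. This generally fails under imperfect correlation, for which we refer to Klein and Rady (2011).

# Appendix

### Proof of Lemma 2.1

With full information, player 1 would earn $\bar u=pg+(1-p)s$. Before a breakthrough, he loses the flow $g-s$ when he plays safe with a good arm, and $s$ when he plays risky with a bad one. Afterwards he loses nothing. Dropping time subscripts, we have

$$u_1=\bar u-\int_0^\infty re^{-rt}\big[(1-k_1)(g-s)x+k_1sy\big]\,dt.$$

Integrating the derivatives of $e^{-rt}x_t$ and $e^{-rt}y_t$ gives

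$$p=\int_0^\infty e^{-rt}(r+\lambda k_1)\,x\,dt,\qquad 1-p=\int_0^\infty e^{-rt}(r+\lambda k_2)\,y\,dt.$$

Insert the first of these in $\bar u=s+(g-s)p$, and the second in the last term of $\bar u=w_1(p)+\frac{rs}{r+\lambda}(1-p)$. This yields

$$\begin{aligned}u_1&=s+\int_0^\infty e^{-rt}k_1\big[(r+\lambda)(g-s)x-rsy\big]\,dt,\\ u_1&=w_1(p)+\int_0^\infty re^{-rt}\big[(1-k_1)(sy-(g-s)x)-(1-k_2)\mu sy\big]\,dt.\end{aligned}$$

Since $e^{-rt}x_t=D_tp_t$ and $e^{-rt}y_t=D_t(1-p_t)$, these are (3) and (4). ∎

### Proof of Lemma 2.2

By symmetry, let $p\ge z$. The belief reaches $z$ at the time $T$ with $e^{-\lambda T}=\frac{z(1-p)}{(1-z)p}$, so $D_T=e^{-rT}\frac{1-p}{1-z}=\delta(p,z)$. Keeping the profile $(1,0)$ forever would yield $(pg,s)$. Resting at $z$ instead replaces the continuation payoffs $(zg,s)$ by $(v_1,v_2)$, and these carry the weight $D_T$. ∎

### Proof of Proposition 3.1

For low stakes, add (3) to its mirror image, and set $c=p^*$ and $(m_1,m_2)=(k_1,k_2)$. Otherwise, add (4) to its mirror image, and set $c=1-\bar p$ and $(m_1,m_2)=(1-k_2,1-k_1)$. In both cases $c\ge\frac12$ and $m_1-m_2=k_1-k_2$, and $u_1+u_2$ is a constant plus a positive multiple of

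$$J=\int_0^\infty D_t\big[m_{1,t}(p_t-c)+m_{2,t}(1-c-p_t)\big]\,dt.$$

Let

$$\phi(z)=(z-c)^+-(1-c-z)^+,\qquad \Phi(z)=\int_{1/2}^z\frac{\phi(\xi)}{\lambda\xi(1-\xi)}\,d\xi\ \ge0.$$

We have $z-c\le\phi(z)$ and $1-c-z\le-\phi(z)$. By (1), the bracket in $J$ is thus at most $(k_{1,t}-k_{2,t})\phi(p_t)=-\frac d{dt}\Phi(p_t)$. This derivative is bounded, so integration by parts gives

$$J\le\Phi(p)-\int_0^\infty\Phi(p_t)\,(-\dot D_t)\,dt,$$

where $-\dot D_t>0$. Equality holds under the proposed cutoffs. If $1-c\le p\le c$, they keep $\Phi(p_t)=0$ and are therefore optimal.

By symmetry, it remains to treat $p>c$. For $z\in\,]c,p[$, let $T_z\le\infty$ be the first time at which the belief equals $z$, and set $D_\infty=0$. Since $t<T_z$ implies $p_t>z$, we have $\Phi(p_t)\ge\int_c^p\Phi'(z)\mathbf 1_{\{t<T_z\}}\,dz$. Exchanging the order of integration gives

$$J\le\int_c^p\Phi'(z)\,D_{T_z}\,dz,$$

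again with equality under the proposed cutoffs. Finally, $D_{T_z}=e^{-rT_z}y_{T_z}/(1-z)$ when $T_z$ is finite. The profile $(1,0)$ maximizes this for every $z$, because it reaches $z$ soonest and keeps $y$ at its initial value. ∎

### Proof of Lemma 4.1

Suppose $k_1$ satisfies (5) and jumps down at $z$, so that $k_1(z)=0$ and $k_1(z')=1$ for $z'$ just below $z$. The set where $\theta=p^m$ is open, so $\theta(z)\le\theta(z')$ for $z'$ near $z$. Then $z\le\theta(z)\le\theta(z')\le z'<z$, which is absurd. Hence $k_1$ is a cutoff strategy.

If $k_2$ has cutoff $q$, then $\theta=p^m$ below $q$ and $\theta=p^*$ from $q$ on. So $z<\theta(z)$ exactly when $z<\pi_1(q)$, and $z>\theta(z)$ whenever $z>\pi_1(q)$. The cutoff $\pi_1(q)$ thus satisfies (5), and by right-continuity no other strategy does. ∎

### Proof of Proposition 4.2

Fix $p\in\,]0,1[$. We define a *reference path* on which player 1 never changes his action. Throughout this proof, $p_t$ and $D_t$ refer to that path.

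*Case 1: $\theta(p)=p^*$.* Let $q$ be the largest belief in $[0,p]$ with $k_2(q)=1$. The reference path has the profile $(1,0)$ until the belief reaches $q$ (forever if $q=0$), and $(1,1)$ afterwards. Along it, $\theta=p^*$.

By (a)–(c), play under any $k_1$ follows this path up to some date $T\in[0,\infty]$ and is $(0,0)$ from then on. (If $q=p$, then $k_2=0$ just above $p$, so $k_1(p)=0$ gives $T=0$ by (c).) By (3),

$$u_1=s+\int_0^TD_tf_t\,dt,\qquad f_t=(r+\lambda)[w_1(p_t)-s].$$

By (2), $f_t$ has the sign of $h_t=p_t-\theta(p_t)$.

*Case 2: $\theta(p)=p^m$.* Let $q\in\,]p,1[$ be the right end of the maximal interval around $p$ on which $k_2=1$. The reference path has the profile $(0,1)$ until the belief reaches $q$, and $(0,0)$ afterwards. Here $\theta=p^m$ on $[p,q[$ and $\theta(q)=p^*$.

By (a) and (c), play under any $k_1$ follows this path up to the first date $T\in[0,\infty]$ at which $k_1(p_t)=1$, and is $(1,1)$ from then on. By (4),

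$$u_1=w_1(p)+\int_0^TD_tf_t\,dt,\qquad f_t=\begin{cases}r\,(s-p_tg)&\text{if }p_t<q,\\ r\,[s-w_1(q)]&\text{if }p_t=q.\end{cases}$$

By (2), $f_t$ has the sign of $h_t=\theta(p_t)-p_t$.

In both cases, $h$ is non-increasing and is continuous at $0$. So a date $T$ maximizes the payoff over $[0,\infty]$ if $h\ge0$ before $T$ and $h\le0$ after $T$.

*Sufficiency.* Let $k_1$ satisfy (5) at the beliefs on the reference path. For $t<T$, the action $k_1(p_t)$ is player 1's reference action, so (5) gives $h_t\ge0$. If $T<\infty$, then $k_1(p_t)$ is the other action either at $t=T$ or at all $t$ slightly above $T$. By (5) and monotonicity, $h\le0$ after $T$. Thus $T$ is optimal. If (5) holds everywhere, this applies to every $p$, and $k_1$ is a best response.

*Necessity.* Along the reference path, $\theta$ is the same as if player 2 used the cutoff $q$. By Lemma 4.1, the cutoff $\pi_1(q)$ satisfies (5) there, so it attains the maximum over $T\in[0,\infty]$. A best response $k_1$ must attain this maximum too, which requires $T>0$ if $h_0>0$, and $T=0$ if $h_0<0$. In both cases this means that player 1 starts on the risky arm if $p>\theta(p)$, and on the safe arm if $p<\theta(p)$.

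His starting action is $k_1(p)$, except when (b) applies with $z=p$. In that event $k_1(p)=1$ and $\theta(p)=p^*$, so (5) could fail only if $p<p^*$. But then right-continuity would give $k_1=1$ on some $[p,p']$ with $p<p'<p^*$. From the initial belief $p'<\theta(p')$, player 1 would start on the risky arm, contrary to what we have just shown. Hence (5) holds at every $p$. ∎

### Proof of Proposition 4.3

On the paths considered, the belief never moves away from $q$. Once it equals $q$ it stays there, and $k_{1,t}=k_{2,t}$ a.e. by (1).

Take the reference path of the previous proof, with its functions $D$ and $f$. Let $m_t=1$ if player 1 takes his reference action at time $t$, let $m_t=0$ otherwise, and put $\tau(t)=\int_0^tm_{t'}\,dt'$. Up to a null set of times, the following holds. When $m_t=0$, the profile is $(0,0)$ in Case 1 and $(1,1)$ in Case 2. The integrand in (3) or (4), respectively, then vanishes, the belief stands still, and the discounted probability of no breakthrough falls. When $m_t=1$, the belief and the profile are therefore those of the reference path at time $\tau(t)$, with a weight of at most $D_{\tau(t)}$.

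So the payoff exceeds $s$ in Case 1, or $w_1(p)$ in Case 2, by at most

$$\int_0^\infty D_{\tau(t)}\,f^+_{\tau(t)}\,m_t\,dt\le\int_0^\infty D_\tau f_\tau^+\,d\tau.$$

By the previous proof, the cutoff $\pi_1(q)$ attains this bound. ∎
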